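\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cL}{\mathcal L}
\newcommand{\pto}{\xrightarrow{p}}

\title{A Short Proof of the Limit Theorem for the Local Johansen Estimator under a Quadratic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main limit theorem of Liao and Wang (2026) for the kernel-weighted reduced-rank estimator of a smoothly changing cointegrating vector. The theorem assumes a local quadratic approximation of the profile criterion, with a convergent score and positive definite limiting curvature. Under these assumptions, consistency, the rates and the limit law follow together from one deterministic fact: the estimator lies in any bounded region where the criterion falls below all its boundary values. The proof needs no eigenvalue gap, perturbation bound or argmin theorem, and it allows any scaling. As a supplement, we verify the assumptions, with a different scaling, for regular driftless $I(1)$ systems with a compactly supported kernel and a small bandwidth. A bivariate example shows that the fast rate postulated by Liao and Wang can fail, and that serially correlated errors can make the estimator of the adjustment coefficients inconsistent.
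\end{abstract}

\section{Introduction}

Reduced-rank regression is the usual way of estimating long-run relations in a vector error-correction model (VECM). Its asymptotic theory is customarily built in stages. Johansen (1995, Chapter 13) first obtains consistency from the limit of a rescaled eigenvalue problem, and then obtains the limit distribution from the likelihood equations. Bauer (2012) treats more general regressions with integrated variables. These analyses concern constant coefficients and use the particular moment structure of the model.

Kernel methods allow the coefficients to change with time. Phillips, Li and Gao (2017) show that the local signal matrix of a cointegrating regression is degenerate, so that different directions converge at different rates. Li, Phillips and Gao (2020) add deterministic trends and cointegrated regressors. Gao, Peng and Yan (2023) study a time-varying VECM, but keep the cointegrating vectors fixed. Liao and Wang (2026), henceforth LW, let the cointegrating vectors evolve after a known intervention date and estimate them by a local Johansen procedure.

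We take the main theorem of LW to be the limit law of this estimator, their Theorem 4, together with the rates in their Theorem 2. Both are conditional on a quadratic approximation of the profile criterion. LW use three separate arguments. Consistency is derived from population residuals and an eigenspace perturbation bound, the rates from a tightness argument, and the limit law from the argmin continuous mapping theorem. The tightness argument is incomplete, because an expansion on compact sets does not control a global minimiser. For instance, if $j_N\to\infty$, then $\min\{z^2,(z-j_N)^2-1\}$ eventually equals $z^2$ on every compact set, although it is minimised at $j_N$. We know of no other proof of the theorem.

This paper replaces the three arguments by a single comparison between the centre of a small ball and its boundary. For convex criteria this device is due to Hjort and Pollard (1993, Lemma 2). The reduced-rank criterion is not convex, but it is a constant minus a block Rayleigh quotient. Such functions are well known to have no spurious local minima; see Baldi and Hornik (1989) and Helmke and Moore (1994). Their geometry is studied further by Alimisis and Vandereycken (2022) and is applied to principal components by El Hanchi, Erdogdu and Maddison (2025). Our observation is that an explicit descending path can take the place of convexity in the Hjort--Pollard argument.

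The paper makes three contributions. First, Lemma 1 and Theorem 1 prove LW's theorem under their hypotheses, for every dimension and rank. These two results are the entire proof, and they use nothing from LW's analysis. Second, Theorems 2 and 3 derive the quadratic approximation, from moment conditions and then from conditions on the model that include zero drift and $Th^2\to0$. The scaling obtained is not the one that LW postulate. Third, an example shows that LW's hypotheses can fail with their scaling. It also shows that their separate consistency statement for the adjustment coefficients, in their Theorem 1, is false as stated.

Section 2 sets out the model and the assumptions, Section 3 states the results, Section 4 gives the example, and Section 5 offers closing remarks. Appendix A proves the main theorem, and Appendix B proves the supplementary results.

\section{Smoothly changing cointegrated model}

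\subsection{Model setup and identification}

Let $t^*$ be the intervention date, with $t^*/T\to\delta^*\in(0,1)$, and put $N=T-t^*$. For $t>t^*$, the $p$-dimensional process of LW satisfies
\begin{equation}\label{model}
\Delta X_t=\alpha(t/T)\beta(t/T)'X_{t-k}+\sum_{i=1}^{k-1}\Gamma_i\Delta X_{t-i}+\mu+\varepsilon_t,
\qquad
\beta(\delta)=\begin{pmatrix}I_r\\ C(\delta)\end{pmatrix}.
\end{equation}
Here $1\le r<p$, the $p\times r$ matrix $\alpha(\delta)$ has rank $r$, and $\alpha(\cdot)$ and $C(\cdot)$ are continuously differentiable on $[\delta^*,1]$. The errors are $\varepsilon_t=\Phi(L)e_t=\sum_{j\ge0}\Phi_je_{t-j}$ with $\sum_j j\|\Phi_j\|<\infty$. The $e_t$ are i.i.d., with mean zero, covariance $\Sigma_e>0$ and finite fourth moments.

Fix $\delta_0\in(\delta^*,1)$ and write $\alpha,\beta,C$ for the values at $\delta_0$. The free parameter is $\vartheta_0=\vecop C\in\mathbb R^m$, where $m=r(p-r)$.

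\subsection{Kernel estimation of the cointegrating coefficients}

Observation $t>t^*$ receives the weight $K_t=K((t/T-\delta_0)/h)$, where $K$ is a bounded continuous probability density, $h\to0$ and $Nh\to\infty$. Regress $\Delta X_t$ (index 0) and $X_{t-k}$ (index 1) on $\Delta X_{t-1},\dots,\Delta X_{t-k+1}$ and a constant, using these weights. Let $S_{ij}$, $i,j\in\{0,1\}$, be the weighted sample covariance matrices of the residuals.

Let $W$ be a symmetric $p\times p$ weight matrix, which may depend on $N$ and on the data. For the estimator to be defined, $S_{11}$ and $W$ must be positive definite with probability tending to one. This is understood in Theorems 1 and 2, and it is verified in the proof of Theorem 3. For $p\times r$ matrices $a$ and $b$, set
\[
\cL(a,b)=\tr\big\{W(S_{00}-ab'S_{10}-S_{01}ba'+ab'S_{11}ba')\big\}.
\]
If $b$ has rank $r$, the minimum over $a$ is attained at $\widehat\alpha(b)=S_{01}b(b'S_{11}b)^{-1}$ and equals
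\begin{equation}\label{profile}
\cL(b)=\tr(WS_{00})-\tr\big\{(b'S_{11}b)^{-1}b'S_{10}WS_{01}b\big\}.
\end{equation}
This depends only on $\spn b$. We write $\cL(\vartheta)$ for its value when $b$ has upper block $I_r$ and vectorised lower block $\vartheta$.

Choose a matrix $V$ of generalised eigenvectors, so that
\begin{equation}\label{eig}
V'S_{11}V=I_p,\qquad V'S_{10}WS_{01}V=\diag(\lambda_1,\dots,\lambda_p),\qquad \lambda_1\ge\dots\ge\lambda_p.
\end{equation}
Ties may be broken in any measurable way. Let $\widetilde\beta$ consist of the first $r$ columns of $V$. If its upper $r\times r$ block is invertible, normalisation gives $\widehat\beta=(I_r,\widehat C')'$. We then put $\widehat\vartheta=\vecop\widehat C$ and $\widehat\alpha=\widehat\alpha(\widehat\beta)$.

\subsection{Remark on the weight matrix}

LW display the criterion with $W=I_p$ and the eigenvalue problem with $W=S_{00}^{-1}$. Their proofs treat the estimator as the minimiser of the criterion, which requires the same $W$ in both places. Allowing a general $W$ covers either choice. It also covers any scalar normalisation of the criterion, since multiplying $W$ by a positive number does not change the estimator.

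\subsection{Assumptions for the limit theorem}

Let $R_N$ be an invertible $m\times m$ matrix, possibly random, and define
\[
\varrho_N(z)=\cL(\vartheta_0+R_N^{-1}z)-\cL(\vartheta_0).
\]

\paragraph{Assumption 1 (Quadratic approximation).}
There are random vectors $g_N$ and random symmetric matrices $H_N$ such that, for every $c>0$,
\[
\sup_{\|z\|\le c}\big|\varrho_N(z)-z'g_N-\tfrac12z'H_Nz\big|=o_p(1).
\]

\paragraph{Assumption 2 (Score and curvature).}
$g_N=O_p(1)$ and $H_N\Rightarrow\Xi$, where $\Xi$ is almost surely positive definite.

\medskip
The hypotheses of LW are a special case. They take an orthogonal matrix $\mathcal Q=(\mathcal Q^f,\mathcal Q^s)$, with blocks of $r$ and $m-r$ columns, and the scaling
\begin{equation}\label{LWscale}
R_N=\diag\{N\sqrt h\,I_r,\;Nh\,I_{m-r}\}\,\mathcal Q'.
\end{equation}
Their $g_N$ and $H_N$ are the gradient and Hessian of $\varrho_N$ at zero, which are assumed to converge weakly to $\Upsilon$ and $\Xi$. Assumption 1 is their Assumption 3.6. Their Theorem 4 requires the limiting quadratic to have a unique minimiser, which is equivalent to positive definite curvature. Their Theorem 2 assumes ``local identification'' without defining it, and its proof uses the same positivity.

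LW print the linear and quadratic terms of Assumption 3.6 with the opposite sign, apparently by a slip. If that sign is taken literally, apply what follows to $(-g_N,-H_N)$. The vector $H_N^{-1}g_N$, and hence the conclusion, is unchanged.

\section{Large sample theory for the estimators}

\subsection{Localisation of the estimator}

\begin{lemma}[Localisation]
Suppose that $S_{11}$ is positive definite, and let $O\subset\mathbb R^m$ be bounded and open. If some $\vartheta_1\in O$ satisfies
\[
\cL(\vartheta_1)<\min_{\vartheta\in\partial O}\cL(\vartheta),
\]
then $\widetilde\beta$ can be normalised and $\widehat\vartheta\in O$.
\end{lemma}
See Appendix A for the proof.

Lemma 1 holds sample by sample. It turns information about the criterion on a small set into information about the global minimiser, so no preliminary consistency or tightness result is needed.

\subsection{Convergence and asymptotic distribution}

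\begin{theorem}[Rates and asymptotic distribution of $\widehat\beta$]
Suppose Assumptions 1 and 2 hold. Then $\widehat\vartheta$ is defined with probability tending to one, and
\begin{equation}\label{main}
R_N(\widehat\vartheta-\vartheta_0)=-H_N^{-1}g_N+o_p(1)=O_p(1).
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] if $R_N$ is given by \eqref{LWscale}, then $\widehat\beta\pto\beta$ and
\[
\mathcal Q^{f\prime}(\widehat\vartheta-\vartheta_0)=O_p\big((N\sqrt h)^{-1}\big),
\qquad
\mathcal Q^{s\prime}(\widehat\vartheta-\vartheta_0)=O_p\big((Nh)^{-1}\big);
\]
\item[(ii)] if $(H_N,g_N)\Rightarrow(\Xi,\Upsilon)$ jointly, then
\[
R_N(\widehat\vartheta-\vartheta_0)\Rightarrow-\Xi^{-1}\Upsilon.
\]
\end{enumerate}
\end{theorem}
See Appendix A for the proof.

Part (i) contains LW's Theorem 2. Part (ii), with the scaling \eqref{LWscale}, is their Theorem 4, whose second display merely inserts their postulated Brownian expressions for $\Xi$ and $\Upsilon$. The rest of the paper is not needed for these statements. It examines when the assumptions hold.

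\subsection{Verification of the quadratic approximation}

Let $E=(0,I_{p-r})'$ and define
\[
A=\beta'S_{11}\beta,\qquad G=E'S_{11}E,\qquad a=S_{01}\beta A^{-1},\qquad U=E'(S_{10}-S_{11}\beta a').
\]
Thus $a$ is the estimator of $\alpha$ that would be used if $\beta$ were known.

\paragraph{Assumption 3 (Sample moments).}
$(A,W,a)\pto(A_*,W_*,\alpha_*)$, where the limits are constant, $A_*$ and $W_*$ are positive definite, and $\alpha_*$ has rank $r$. Moreover, for some positive constants $u_N\to0$,
\[
G^{-1/2}E'S_{11}\beta=o_p(1),\qquad G^{-1/2}U=O_p(u_N).
\]

\begin{theorem}[Linear representation of $\widehat\beta$ and $\widehat\alpha$]
Suppose Assumption 3 holds. Then Assumptions 1 and 2 hold for the weight $u_N^{-2}W$ and the scaling $R_N=u_N^{-1}I_r\otimes G^{1/2}$, and
\[
G^{1/2}(\widehat C-C)=G^{-1/2}UWa(a'Wa)^{-1}+o_p(u_N),
\qquad
\widehat\alpha=a+o_p(u_N).
\]
\end{theorem}
See Appendix B for the proof.

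The leading term has the generalised least squares form of the two-step estimator of Ahn and Reinsel (1990) for constant coefficients.

\subsection{Consistency and limit laws under conditions on the model}

Put $n=Th$ and $s_t=(X_{t-k}'\beta,\Delta X_{t-1}',\dots,\Delta X_{t-k+1}')'$. If $\mu=0$ and the coefficients are frozen at $\delta_0$, equation \eqref{model} takes the companion form
\[
\Delta X_t=\Theta s_t+\varepsilon_t,\qquad s_{t+1}=Fs_t+J\varepsilon_t,\qquad \Theta=(\alpha,\Gamma_1,\dots,\Gamma_{k-1}),
\]
in which the first block of $s_{t+1}$ is $\beta'X_{t-k}+\beta'\Delta X_{t-k+1}$. Let $\Gamma=I_p-\sum_i\Gamma_i$ and $\beta_\perp=(-C,I_{p-r})'$, and let the columns of $\alpha_\perp$ form a basis of the orthogonal complement of $\spn\alpha$.

\paragraph{Assumption 4 (Regular driftless $I(1)$ system and small bandwidth).}
\begin{enumerate}
\item[(a)] $K$ has compact support, $Th^2\to0$, and $W$ is $I_p$ or $S_{00}^{-1}$.
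\item[(b)] $\mu=0$ and $\max_{t^*\le t\le T}\|X_t\|=O_p(\sqrt T)$. The spectral radius of $F$ is below one, and $\alpha_\perp'\Gamma\beta_\perp$ and $\Phi(1)$ are nonsingular.
\item[(c)] Let $s_t^\circ=\sum_{j\ge0}F^jJ\varepsilon_{t-1-j}$. The vector $v_t=(s_t^{\circ\prime},\varepsilon_t')'$ has a nonsingular covariance matrix. The matrix $\alpha_*$ formed by the first $r$ columns of $\Theta+\mathbb E(\varepsilon_ts_t^{\circ\prime})\Var(s_t^\circ)^{-1}$ has rank $r$.
\end{enumerate}

The bound on $X_t$ is implied by LW's Assumption 3.5. The conditions on $F$ and $\alpha_\perp'\Gamma\beta_\perp$ are the usual $I(1)$ conditions, imposed at $\delta_0$. They allow the cointegrating vectors to change. For example, take $k=1$, $\mu=0$, $X_0=0$, $\varepsilon_t=e_t$ and $\alpha(\cdot)=(-I_r,0)'$ over the whole sample. Then $F=0$, the lower block $X_{2t}$ is a random walk, and $X_{1t}=-C(t/T)'X_{2,t-1}+e_{1t}$. Parts (b) and (c) therefore hold for every continuously differentiable $C(\cdot)$.

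Let $K$ vanish outside $[-\kappa,\kappa]$. Let $B$ be a Brownian motion on that interval with covariance $\Phi(1)\Sigma_e\Phi(1)'$, and put
\[
\Psi=(\alpha_\perp'\Gamma\beta_\perp)^{-1}\alpha_\perp',
\qquad
\bar B=\Psi\Big(B-\int KB\Big).
\]
Below, $\int K\bar B\,dB'$ means $\Psi\{\int KB\,dB'-(\int KB)(\int K\,dB')\}$.

\begin{theorem}[Consistency and explicit limits]\leavevmode
\begin{enumerate}
\item[(i)] Assumption 4 implies Assumption 3, and under it $\sqrt n\,(\widehat C-C)\pto0$ and $\widehat\alpha\pto\alpha_*$.
\item[(ii)] Suppose Assumption 4(a)--(b) holds and the $\varepsilon_t$ are i.i.d. Then Assumption 4(c) holds with $\alpha_*=\alpha$, so both estimators are consistent.
\item[(iii)] If, in addition to the conditions of (ii), $T^2h^3\to0$, then
\begin{align*}
n(\widehat C-C)&\Rightarrow\Big(\int K\bar B\bar B'\Big)^{-1}\Big(\int K\bar B\,dB'\Big)W_*\alpha(\alpha'W_*\alpha)^{-1},\\
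\sqrt n\,\vecop(\widehat\alpha-\alpha)&\Rightarrow\mathcal N\Big(0,\ \Big(\int K^2\Big)A_*^{-1}\otimes\Var(\varepsilon_t)\Big).
\end{align*}
\end{enumerate}
\end{theorem}
See Appendix B for the proof.

Theorem 3 provides counterparts of LW's Theorems 1, 3 and 5. Its hypotheses differ from theirs, and we do not claim those three theorems as they state them.

\section{A bivariate example}

Take $p=2$, $r=k=1$, a compactly supported symmetric kernel and $h=T^{-3/4}$. Let the $e_t$ be i.i.d.\ $\mathcal N(0,I_2)$ and set
\[
X_{2t}=\sum_{j=1}^te_{2j},\qquad X_{1t}=X_{2t}+\zeta_t,\qquad \zeta_t=e_{1t}+\theta e_{1,t-1},\qquad \theta\in\{0,\tfrac12\}.
\]
This is model \eqref{model} with constant $\alpha=(-1,0)'$ and $\beta=(1,-1)'$, and with $\varepsilon_t=(\zeta_t+e_{2t},e_{2t})'$. Assumption 4 holds with $F=0$, $s_t^\circ=\zeta_{t-1}$ and $\alpha_*=(\rho-1,0)'$, where $\rho=\theta/(1+\theta^2)$.

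\paragraph{The fast rate.}
Let $\theta=0$. Then $B=(B_1+B_2,B_2)'$ for independent standard Brownian motions $B_1$ and $B_2$, and $\bar B=B_2-\int KB_2$. The vector $W_*\alpha(\alpha'W_*\alpha)^{-1}$ has first entry $-1$, since its inner product with $\alpha$ is one. Conditionally on $B_2$, the limit of $n(\widehat C-C)$ in Theorem 3(iii) is therefore normal with positive variance. It is nonzero almost surely, so
\[
N\sqrt h\,|\widehat C-C|=(N/T)\,h^{-1/2}\,n|\widehat C-C|\pto\infty.
\]
By Theorem 1(i), Assumptions 1 and 2 cannot both hold here with the scaling \eqref{LWscale}. The reason is the fitted constant. It removes the local level of $X_t$, which is the source of the fast rate in Phillips et al.\ (2017).

\paragraph{The adjustment coefficients.}
Let $\theta=1/2$. The population squared canonical correlations between $\Delta X_t$ and $X_{t-1}$ are $(1-\rho)/2=3/10$ and $0$. Hence LW's Assumptions 3.1--3.4 and their eigenvalue separation condition hold. Nevertheless, Theorem 3(i) gives $\widehat\alpha\pto(-3/5,0)'\ne\alpha$. Their Theorem 1 thus needs a further condition, such as orthogonality between the errors and the stationary regressors.

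\section{Conclusion}

Under the quadratic approximation and the score and curvature conditions assumed by LW, the limit theory of the local cointegrating vector follows from one descending path and one comparison on a sphere. The argument does not depend on the scaling. We do not claim that its hypotheses can be met with LW's two-rate scaling when a constant is fitted. For the regular driftless systems of Assumption 4, with i.i.d.\ errors and $T^2h^3\to0$, they are met with a scaling of order $Th$. Their verification for larger bandwidths and for systems with drift is not addressed here.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ahn, S. K., \& Reinsel, G. C. (1990). Estimation for partially nonstationary multivariate autoregressive models. \emph{Journal of the American Statistical Association}, 85, 813--823.

Alimisis, F., \& Vandereycken, B. (2022). Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480.

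Baldi, P., \& Hornik, K. (1989). Neural networks and principal component analysis: Learning from examples without local minima. \emph{Neural Networks}, 2, 53--58.

Bauer, D. (2012). Asymptotic distribution of estimators in reduced rank regression settings when the regressors are integrated. arXiv:1211.1439.

El Hanchi, A., Erdogdu, M., \& Maddison, C. (2025). A geometric analysis of PCA. arXiv:2510.20978.

Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. \emph{Proceedings of the National Academy of Sciences}, 35, 652--655.

Gao, J., Peng, B., \& Yan, Y. (2023). Time-varying vector error-correction models: Estimation and inference. arXiv:2305.17829.

Hall, P., \& Heyde, C. C. (1980). \emph{Martingale limit theory and its application}. Academic Press.

Helmke, U., \& Moore, J. B. (1994). \emph{Optimization and dynamical systems}. Springer.

Hjort, N. L., \& Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report, available as arXiv:1107.3806.

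Johansen, S. (1995). \emph{Likelihood-based inference in cointegrated vector autoregressive models}. Oxford University Press.

Kurtz, T. G., \& Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Annals of Probability}, 19, 1035--1070.

Li, D., Phillips, P. C. B., \& Gao, J. (2020). Kernel-based inference in time-varying coefficient cointegrating regression. \emph{Journal of Econometrics}, 215, 607--632.

Liao, H., \& Wang, X. (2026). Testing for smooth structural change in cointegrated systems. arXiv:2608.03773.

Phillips, P. C. B., Li, D., \& Gao, J. (2017). Estimating smooth structural change in cointegration models. \emph{Journal of Econometrics}, 196, 180--195.

Phillips, P. C. B., \& Solo, V. (1992). Asymptotics for linear processes. \emph{Annals of Statistics}, 20, 971--1001.
\par\endgroup

\section*{Appendix A}

\subsection*{Proof of Lemma 1}

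\begin{proof}
Through the normalisation, regard $\mathbb R^m$ as an open subset of the space of $r$-dimensional subspaces of $\mathbb R^p$. Since the closure of $O$ in $\mathbb R^m$ is compact, $O$ has the same boundary in both spaces.

Let $b$ be a basis of the subspace $\vartheta_1$. After a small perturbation of $b$, which keeps its span in $O$ and preserves the strict inequality, the upper $r\times r$ block of $V^{-1}b$ is invertible. Then, for a suitable matrix $Y$, the path
\[
b_\tau=V\begin{pmatrix}I_r\\ \tau Y\end{pmatrix},\qquad 0\le\tau\le1,
\]
satisfies $\spn b_1=\spn b$ and $b_0=\widetilde\beta$.

Let $P(\tau)$ be the orthogonal projector onto $\spn V^{-1}b_\tau$. Its trace is $r$, so \eqref{profile} and \eqref{eig} give, as in the proof of the maximum principle of Fan (1949),
\[
\cL(b_\tau)=\tr(WS_{00})-r\lambda_r-\sum_{i=1}^p(\lambda_i-\lambda_r)P_{ii}(\tau).
\]
The diagonal blocks of $P(\tau)$ are $(I_r+\tau^2Y'Y)^{-1}$ and $I_{p-r}-(I_{p-r}+\tau^2YY')^{-1}$. Thus $P_{ii}(\tau)$ is nonincreasing for $i\le r$, where $\lambda_i\ge\lambda_r$, and nondecreasing for $i>r$, where $\lambda_i\le\lambda_r$. Hence
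\[
\cL(b_\tau)\le\cL(b_1)<\min_{\partial O}\cL\qquad\text{for all }\tau\in[0,1].
\]
The path has one end in $O$ and never meets $\partial O$. Its other end, $\spn\widetilde\beta$, is therefore in $O$.
\end{proof}

\subsection*{Proof of Theorem 1}

\begin{proof}
By Assumption 2, the smallest eigenvalue $\ell_N$ of $H_N$ converges weakly to a positive random variable. Hence $z_N=-H_N^{-1}g_N$ is defined with probability tending to one and is $O_p(1)$. Fix $\epsilon>0$. Since $z_N$ is tight, Assumption 1 gives, uniformly over $\|w\|=\epsilon$,
\[
\varrho_N(z_N+w)-\varrho_N(z_N)=\tfrac12w'H_Nw+o_p(1)\ge\tfrac12\ell_N\epsilon^2+o_p(1).
\]
The right side is positive with probability tending to one. On that event Lemma 1 applies to
\[
O=\{\vartheta:\|R_N(\vartheta-\vartheta_0)-z_N\|<\epsilon\}
\]
and yields $\|R_N(\widehat\vartheta-\vartheta_0)-z_N\|<\epsilon$. This proves \eqref{main}.

Part (i) is \eqref{main} read block by block, with consistency following because $Nh$ and $N\sqrt h$ diverge. Part (ii) follows from the continuity of $(H,g)\mapsto-H^{-1}g$.
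\end{proof}

\section*{Appendix B}

\subsection*{Proof of Theorem 2}

\begin{proof}
For a $(p-r)\times r$ matrix $Z$, put $b=\beta+u_NEG^{-1/2}Z$ and $D=(S_{01}-ab'S_{11})b$. Completing the square in the first argument of $\cL(\cdot,\cdot)$ gives
\begin{equation}\label{square}
\widehat\alpha(b)=a+D(b'S_{11}b)^{-1},
\qquad
\cL(b)=\cL(a,b)-\tr\{WD(b'S_{11}b)^{-1}D'\}.
\end{equation}
We have $S_{01}\beta=aA$. By Assumption 3, uniformly over bounded $Z$, $b'S_{11}b=A+o_p(1)$ and
\[
D=u_NU'G^{-1/2}Z-u_NaZ'G^{-1/2}E'S_{11}\beta-u_N^2aZ'Z=o_p(u_N).
\]
The function $\cL(a,b)$ is exactly quadratic in $Z$, and $\cL(a,\beta)=\cL(\beta)$. Therefore, with the same uniformity,
\[
u_N^{-2}\{\cL(b)-\cL(\beta)\}=-2u_N^{-1}\tr(Z'G^{-1/2}UWa)+\tr(Z'Z\,a'Wa)+o_p(1).
\]
Assumptions 1 and 2 thus hold with $z=\vecop Z$ and
\[
g_N=-2u_N^{-1}\vecop(G^{-1/2}UWa),\qquad H_N=2(a'Wa)\otimes I_{p-r}.
\]
Equation \eqref{main} is now the stated representation of $\widehat C$. It also shows that the value of $Z$ corresponding to $\widehat\beta$ is $O_p(1)$. The first identity in \eqref{square} then gives $\widehat\alpha=a+o_p(u_N)$.
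\end{proof}

\subsection*{Proof of Theorem 3}

We compare the process with its frozen-coefficient version, a standard device that Gao et al.\ (2023) also use. Besides the ergodic theorem, we need three classical results.
\begin{enumerate}
\item[(F1)] For the linear process of Section 2.1, $n^{-1/2}\sum_{1\le t\le n\tau}\varepsilon_t$ converges weakly, as a process in $\tau$, to Brownian motion with covariance $\Phi(1)\Sigma_e\Phi(1)'$ (Phillips and Solo, 1992).
\item[(F2)] A martingale difference array has an asymptotically centred normal sum if its summed conditional variances converge in probability to a constant and its summed fourth moments tend to zero. That constant is the limiting variance (Hall and Heyde, 1980, Corollary 3.1).
\item[(F3)] Let $M_n$ be martingales with bounded expected quadratic variation, and let $Y_n$ be adapted c\`adl\`ag processes. If $(Y_n,M_n)\Rightarrow(Y,M)$ in the Skorokhod topology, then $\int Y_n(\tau-)\,dM_n(\tau)'\Rightarrow\int Y(\tau-)\,dM(\tau)'$ jointly with them (Kurtz and Protter, 1991, Theorem 2.2).
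\end{enumerate}

\begin{proof}
Let $\mathcal I=\{t:|t-T\delta_0|\le\kappa n\}$, with first element $t_0$. Write $\langle f,g\rangle$ for the $K_t$-weighted sample covariance of two series about their weighted means. Note that $n^{-1}\sum_tK_t\to1$.

\medskip\noindent
\textit{Step 1: the stationary part.}
Put $\eta_t=\{\alpha(t/T)\beta(t/T)'-\alpha\beta'\}X_{t-k}$. The model reads
\[
\Delta X_t=\Theta s_t+\varepsilon_t+\eta_t,\qquad s_{t+1}=Fs_t+J(\varepsilon_t+\eta_t).
\]
With $t_1=t^*+k$, it follows that
\[
s_t-s_t^\circ=F^{t-t_1}(s_{t_1}-s_{t_1}^\circ)+\sum_{j=0}^{t-t_1-1}F^jJ\eta_{t-1-j}.
\]
The powers of $F$ decay geometrically, $s_{t_1}=O_p(\sqrt T)$, and $t-t_1$ is of order $T$ on $\mathcal I$. The coefficients are Lipschitz, so $\|\eta_t\|\le|t/T-\delta_0|\,O_p(\sqrt T)$ uniformly in $t\ge t_1$. Since $1/T=o(h)$, we obtain
\begin{equation}\label{freeze}
\max_{t\in\mathcal I}\big(\|\eta_t\|+\|s_t-s_t^\circ\|\big)=O_p(h\sqrt T)=o_p(1).
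\end{equation}

\medskip\noindent
\textit{Step 2: the trend.}
Put $x_t=E'X_{t-k}$ and $\xi_t=\Psi(X_{t-1}-\sum_i\Gamma_iX_{t-1-i})$. We have $X_{t-k}=\beta_\perp x_t+(I_r,0)'\beta'X_{t-k}$. Hence each of $X_{t-1},\dots,X_{t-k}$ equals $\beta_\perp x_t$ plus a fixed linear function of $s_t$. As $\Psi\Gamma\beta_\perp=I_{p-r}$, this gives $x_t=\xi_t+\Lambda s_t$ for a constant matrix $\Lambda$. As $\Psi\alpha=0$,
\[
\xi_{t+1}-\xi_t=\Psi\varepsilon_t+\Psi\{\alpha(t/T)-\alpha\}\beta(t/T)'X_{t-k}.
\]
Uniformly on $\mathcal I$, we have $\beta(t/T)'X_{t-k}=\beta'X_{t-k}+O_p(h\sqrt T)$. By \eqref{freeze}, the last term in the display then has norm at most $O(h)\{\|s_t^\circ\|+o_p(1)\}$. These norms sum over $\mathcal I$ to $O_p(nh)=o_p(1)$. Consequently, uniformly on $\mathcal I$,
\begin{equation}\label{trend}
x_t=\xi_{t_0}+\Psi y_t+\Lambda s_t^\circ+o_p(1),\qquad y_t=\sum_{j=t_0}^{t-1}\varepsilon_j.
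\end{equation}

\medskip\noindent
\textit{Step 3: part (i).}
The sequence $v_t$ is stationary and ergodic with mean zero. We have
\[
\langle v,v\rangle\pto\Var(v_t),\qquad
n^{-1/2}\langle y,v\rangle\pto0,\qquad
n^{-1}\Psi\langle y,y\rangle\Psi'\Rightarrow\int K\bar B\bar B'.
\]
The third limit follows from (F1) by continuous mapping. For the first two, divide $\mathcal I$ into a fixed number of equal blocks, replace $K_t$ and $n^{-1/2}y_t$ on each block by their initial values, and apply the ergodic theorem on each block. The replacement error is at most $O_p(1)$ times the largest oscillation of these two sequences within a block. By the continuity of $K$ and (F1), it becomes negligible as the number of blocks grows. The third limit is almost surely positive definite, because $\Psi B$ is a nondegenerate Brownian motion and $K$ is positive on an interval.

The matrices $S_{ij}$ arise from the weighted covariances by partialling out the lagged differences, which form a subvector of $s_t$. By the Frisch--Waugh theorem, $a$ consists of the first $r$ columns of $\langle\Delta X,s\rangle\langle s,s\rangle^{-1}$. Hence \eqref{freeze}, \eqref{trend} and Assumption 4(c) show that $A$ and $S_{00}$ have constant positive definite limits, and that
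\[
a\pto\alpha_*,\qquad n^{-1}G\Rightarrow\int K\bar B\bar B',\qquad E'S_{11}\beta=o_p(\sqrt n),\qquad E'S_{10}=o_p(\sqrt n).
\]
In particular, $S_{11}$ is positive definite with probability tending to one, and both $G^{-1/2}E'S_{11}\beta$ and $G^{-1/2}U$ are $o_p(1)$. Assumption 3 therefore holds if $u_N\to0$ slowly enough. Theorem 2 gives part (i).

\medskip\noindent
\textit{Step 4: part (ii).}
If the errors are i.i.d., then $\varepsilon_t$ is independent of $s_t^\circ$, so $\alpha_*=\alpha$. Ordered by date, the blocks of $v_t$ are $\beta'\varepsilon_{t-k},\varepsilon_{t-k+1},\dots,\varepsilon_t$, each plus a linear function of earlier errors. Since $\Var(\varepsilon_t)=\Phi(1)\Sigma_e\Phi(1)'>0$, the matrix $\Var(v_t)$ is nonsingular.

\medskip\noindent
\textit{Step 5: part (iii).}
If $T^2h^3\to0$, the bound in \eqref{freeze} is $o_p(n^{-1/2})$. Thus
\[
\sqrt n\,\vecop\langle\varepsilon+\eta,s\rangle
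=n^{-1/2}\sum_tK_t\,s_t^\circ\otimes\varepsilon_t+o_p(1)
\Rightarrow\mathcal N\Big(0,\Big(\int K^2\Big)\Var(s_t^\circ)\otimes\Var(\varepsilon_t)\Big).
\]
Here (F2) applies because the conditional variances converge as in Step 3 and the fourth moments sum to $O(1/n)$. Now $a-\alpha$ consists of the first $r$ columns of $\langle\varepsilon+\eta,s\rangle\langle s,s\rangle^{-1}$, and the leading $r\times r$ block of $\Var(s_t^\circ)^{-1}$ is $A_*^{-1}$. So $\sqrt n\,\vecop(a-\alpha)$ has the normal limit stated in the theorem.

The matrix $U$ is the weighted covariance of $x_t$ with the residual from the regression of $\Delta X_t$ on $s_t$ and a constant. That is,
\[
U=\langle x,\varepsilon\rangle+\langle x,\eta\rangle-\langle x,s\rangle\langle s,s\rangle^{-1}\langle s,\varepsilon+\eta\rangle.
\]
The second term is $O_p(\sqrt n)\,o_p(n^{-1/2})$ by the Cauchy--Schwarz inequality, and the third is $o_p(\sqrt n)\,O_p(n^{-1/2})$. By \eqref{trend} and $\langle s^\circ,\varepsilon\rangle\pto0$, the first is $\Psi\langle y,\varepsilon\rangle+o_p(1)$. Results (F1) and (F3) now give
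\[
(n^{-1}G,\;U)\Rightarrow\Big(\int K\bar B\bar B',\ \int K\bar B\,dB'\Big).
\]
Theorem 2 therefore applies with $u_N=n^{-1/2}$ and yields
\[
n(\widehat C-C)=(n^{-1}G)^{-1}UWa(a'Wa)^{-1}+o_p(1),
\qquad
\sqrt n\,(\widehat\alpha-a)=o_p(1).
\]
Both limits in part (iii) follow.
\end{proof}

\end{document}
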